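\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{\sc Theorem}
\newtheorem{lemm}{\sc Lemma}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\topr}{\stackrel{p}{\longrightarrow}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eop}{\hfill$\square$}
\newcommand{\nh}{\noindent\hangindent=0.45truecm\hangafter=1 }

\begin{document}

\begin{center}
{\bf\large A short proof of the chi-squared limit of empirical likelihood\\ in the spatial error model}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\bf Abstract }
Qin (2018) gave a chi-squared limit for an empirical likelihood ratio statistic in linear regression with spatially autoregressive errors. A short, self-contained proof of this theorem is presented. It uses no Lagrange multiplier, no covariance formula and no limit theorem for quadratic forms, and it needs only four moments of the innovations.

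\medskip
\noindent{\it Short title:} Empirical likelihood in the spatial error model

\section*{1. Introduction}

Regression data collected over regions or over the nodes of a network usually have correlated errors. A standard description of such data is the spatial error model (SEM)
\begin{equation}
Y_n=X_n\beta+u_{(n)},\qquad u_{(n)}=\rho W_nu_{(n)}+\epsilon_{(n)}; \label{model}
\end{equation}
see Anselin (1988). Here $Y_n\in R^n$ is the response, $X_n=(x_1,\dots,x_n)^\tau$ is a fixed $n\times k$ design matrix, $W_n=(w_{ij})$ is a fixed $n\times n$ matrix of spatial weights, $\beta\in R^k$ and $|\rho|<1$. The innovations $\epsilon_{(n)}=(\epsilon_1,\dots,\epsilon_n)^\tau$ are independent with mean $0$ and variance $\sigma^2$.

The Gaussian scores of (\ref{model}) are linear-quadratic forms in the innovations. Kelejian and Prucha (2001) proved a central limit theorem (CLT) for such forms by writing them as sums of martingale differences. Qin (2018) applied the empirical likelihood (EL) of Owen (1988, 1990) to these differences and obtained a $\chi^2_{k+2}$ limit for the EL ratio statistic. Jin and Lee (2019) use the same martingale structure for generalized EL in spatial autoregressive models, and the link between EL and martingale estimating equations goes back to Mykland (1995). Qin's proof invokes the Kelejian--Prucha CLT, computes the covariance of the scores, and treats their sample covariance and their third moments term by term. It then bounds and expands a Lagrange multiplier.

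Our proof rests on two observations. The first is that, after truncation, changing one innovation has little effect on the sample covariance of the scores. This gives its consistency without expanding it. The same estimates are exactly the hypotheses of the martingale CLT of McLeish (1974), so asymptotic normality requires no further work on the model. The second observation is that the EL ratio lies between two explicit products which agree to second order. One comes from a feasible choice of weights, and the other from the inequality of arithmetic and geometric means.

The devices behind these observations are known. Bounding a variance by changing one coordinate at a time is the method of Efron and Stein (1981). Related couplings give limit theorems for time series in Wu (2005) and for network data in Jiang et al.\ (2025). Our feasible weights are the Euclidean likelihood weights of Owen (1991). Duchi et al.\ (2021) and Namkoong (2026) also argue with weights in place of the multiplier, and the latter uses these least-squares weights for general score arrays. Our upper bound on the EL ratio is the easy half of the duality used by Hjort et al.\ (2009), and a deterministic comparison of EL with a quadratic form appears in Peng and Schick (2013). The contribution here is to combine these devices into a proof that replaces all the calculations listed above.

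Section 2 states the theorem and Section 3 proves it. Since the statistic is unchanged, we refer to Qin (2018) for simulations.

\section*{2. Main Results}

Let $\theta=(\beta^\tau,\rho,\sigma^2)^\tau$ be the true parameter, and assume that $A_n(\rho)=I_n-\rho W_n$ is invertible. Put $G_n=W_nA_n^{-1}(\rho)$ and $\tilde G_n=(\tilde g_{ij})=(G_n+G_n^\tau)/2$, and write $b_1,\dots,b_n$ for the columns of $X_n^\tau A_n(\rho)$. With $\epsilon_{(n)}=A_n(\rho)(Y_n-X_n\beta)$, the estimating functions of Qin (2018) are
\begin{equation}
\omega_i=\omega_i(\theta)=
\begin{pmatrix}
b_i\epsilon_i\\[2pt]
\tilde g_{ii}(\epsilon_i^2-\sigma^2)+2\epsilon_i\sum_{j<i}\tilde g_{ij}\epsilon_j\\[2pt]
\epsilon_i^2-\sigma^2
\end{pmatrix}\in R^{k+2},\qquad 1\le i\le n. \label{omega}
\end{equation}
The EL ratio is
\begin{equation}
L_n(\theta)=\sup\Big\{\prod_{i=1}^n(np_i):\ p_i\ge0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_i\omega_i=0\Big\}, \label{EL}
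\end{equation}
with value $0$ if no weights are feasible, and $\ell_n(\theta)=-2\log L_n(\theta)$. We work under three assumptions.

\medskip
A1. The $\epsilon_i$ are i.i.d.\ with $E\epsilon_1=0$, $E\epsilon_1^2=\sigma^2>0$ and $E\epsilon_1^4<\infty$.

\smallskip
A2. The absolute row sums and absolute column sums of $W_n$ and $A_n^{-1}(\rho)$, and the vectors $x_i$, are bounded uniformly in $n$.

\smallskip
A3. With $\Sigma_{k+2}=Cov(\sum_{i=1}^n\omega_i)$, the eigenvalues of $n^{-1}\Sigma_{k+2}$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$.

\medskip
{\bf Remark 1. } A2 and A3 are the assumptions of Qin (2018). A1 is weaker than its counterpart there, which asks for $E|\epsilon_1|^{4+\eta_1}<\infty$ with some $\eta_1>0$. Four moments are already implicit in A3, because the last diagonal entry of $\Sigma_{k+2}$ is $n\,Var(\epsilon_1^2)$.

\begin{theo}\label{main}
If model (\ref{model}) and Assumptions A1 to A3 hold, then
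\[
\ell_n(\theta)\tod\chi^2_{k+2}\qquad\mbox{as } n\to\infty.
\]
\end{theo}

Consequently, if $z_\alpha(k+2)$ is the $\alpha$-quantile of $\chi^2_{k+2}$, the region $\{\vartheta:\ell_n(\vartheta)\le z_\alpha(k+2)\}$ contains $\theta$ with probability tending to $\alpha$.

\medskip
{\bf Remark 2. } Estimates (23) and (33) in the arXiv version of Qin (2018) use the eighth and the sixth moment of $\epsilon_1$, which the hypotheses there do not supply. The proof below needs neither estimate. In particular, it covers the $t(5)$ innovations simulated in that article.

\section*{3. Proofs}

We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|U\|_r=(E\|U\|^r)^{1/r}$. Sums, products and maxima run from $1$ to $n$ unless indicated otherwise. The constant $C$ may change from place to place but does not depend on $n$, $i$ or $j$. Let $\mathcal F_j=\sigma(\epsilon_1,\dots,\epsilon_j)$, with $\mathcal F_0$ trivial.

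The first two lemmas are textbook facts which do not involve the model. Lemma \ref{clt} is a case of Theorem 2.3 of McLeish (1974), and Lemma \ref{bd} is a weak form of the Efron--Stein inequality. Their usual proofs are recalled only for completeness.

\begin{lemm}\label{clt}
For each $n$, let $z_1,\dots,z_n$ be real martingale differences, which may depend on $n$. If $E\max_jz_j^2\to0$ and $\sum_jz_j^2\topr1$, then $\sum_jz_j\tod N(0,1)$.
\end{lemm}

{\bf Proof. } Replace $z_j$ by $z_jI(\sum_{r<j}z_r^2\le2)$. With probability tending to one this changes no term, and the hypotheses remain true. Fix $t\in R$ and let $T_j=\prod_{r\le j}(1+\ii tz_r)$, where $\ii=\sqrt{-1}$. The squares of the nonzero $z_r$ other than the last now sum to at most $2$, and $|1+\ii x|\le e^{x^2/2}$, so
\[
|T_j|\le e^{t^2}(1+|t|\max_r|z_r|).
\]
Thus $(T_j)$ is a martingale of mean $1$, bounded in $L_2$ uniformly in $n$. Since $1+\ii x=\exp\{\ii x+x^2/2+O(|x|^3)\}$ near $0$ and $\sum_j|z_j|^3\topr0$, we have $T_n-\exp(\ii t\sum_jz_j+t^2/2)\topr0$. This difference is bounded in $L_2$, so its mean tends to $0$. Hence $E\exp(\ii t\sum_jz_j)\to e^{-t^2/2}$. \eop

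\begin{lemm}\label{bd}
Let $F$ be a real measurable function of independent variables $\epsilon_1,\dots,\epsilon_n$. If changing any one argument changes $F$ by at most $c$, then $Var(F)\le nc^2$.
\end{lemm}

{\bf Proof. } Obtain $F^{(j)}$ from $F$ by replacing $\epsilon_j$ with an independent copy. The variables $E(F|\mathcal F_j)-E(F|\mathcal F_{j-1})=E(F-F^{(j)}|\mathcal F_j)$ are bounded by $c$, are orthogonal, and sum to $F-EF$. \eop

\medskip
The next lemma contains all the estimates that involve the spatial structure.

\begin{lemm}\label{lln}
Under A1 and A2, the $\omega_i$ are square integrable martingale differences with respect to $(\mathcal F_i)$, and
\[
E\max_i\|\omega_i\|^2=o(n),\qquad E\Big\|\sum_i\omega_i\omega_i^\tau-\Sigma_{k+2}\Big\|=o(n).
\]
\end{lemm}

{\bf Proof. } We have $b_i=x_i-\rho\sum_jw_{ji}x_j$, and the largest absolute row sum and column sum are submultiplicative matrix norms. So A2 gives
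\begin{equation}
\|b_i\|\le C,\qquad \sum_j|\tilde g_{ij}|=\sum_j|\tilde g_{ji}|\le C. \label{sums}
\end{equation}
Put
\[
K=n^{1/10},\qquad \bar\epsilon_i=\epsilon_iI(|\epsilon_i|\le K),\qquad \delta_n=\|\epsilon_1-\bar\epsilon_1\|_4.
\]
By A1, $\delta_n\to0$. Define $\bar\omega_i$ by (\ref{omega}) with every $\epsilon_j$ replaced by $\bar\epsilon_j$ and with $\sigma^2$ unchanged.

By (\ref{sums}), each coordinate of $\omega_i$ is a linear combination of $1$, $\epsilon_i$ and the $\epsilon_i\epsilon_j$, $j\le i$, whose absolute coefficients sum to at most $C$. The Cauchy--Schwarz inequality gives $\|\epsilon_i\epsilon_j\|_2\le\|\epsilon_1\|_4^2$ and $\|\epsilon_i\epsilon_j-\bar\epsilon_i\bar\epsilon_j\|_2\le2\|\epsilon_1\|_4\delta_n$, including when $j=i$. Hence, by the triangle inequality,
\begin{equation}
\|\omega_i\|_2+\|\bar\omega_i\|_2\le C,\qquad \|\omega_i-\bar\omega_i\|_2\le C\delta_n,\qquad \|\bar\omega_i\|\le CK^2. \label{three}
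\end{equation}
The first estimate of the lemma follows:
\[
E\max_i\|\omega_i\|^2\le CK^4+2\sum_i\|\omega_i-\bar\omega_i\|_2^2\le C(K^4+n\delta_n^2)=o(n).
\]

Let $H=\sum_i\omega_i\omega_i^\tau$ and $\bar H=\sum_i\bar\omega_i\bar\omega_i^\tau$. From (\ref{omega}) and A1, $E(\omega_i|\mathcal F_{i-1})=0$. The $\omega_i$ are therefore centered and uncorrelated, and $EH=\Sigma_{k+2}$. Since $\|uu^\tau-vv^\tau\|\le(\|u\|+\|v\|)\|u-v\|$, the bounds (\ref{three}) give $E\|H-\bar H\|\le Cn\delta_n$.

Now change a single innovation $\epsilon_j$. This moves $\bar\omega_j$ by at most $CK^2$, and every other $\bar\omega_i$ by at most $4K^2|\tilde g_{ij}|$. By (\ref{sums}) these movements total at most $CK^2$. As $\|\bar\omega_i\|\le CK^2$ always, $\bar H$ moves by at most $CK^4$. Lemma \ref{bd}, applied to each entry, gives $E\|\bar H-E\bar H\|\le Cn^{1/2}K^4=Cn^{9/10}$. Therefore
\[
E\|H-EH\|\le2E\|H-\bar H\|+E\|\bar H-E\bar H\|\le C(n\delta_n+n^{9/10})=o(n),
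\]
which is the second estimate. \eop

\medskip
The last lemma is deterministic. It does not assume that the EL constraints can be met, since its proof exhibits weights that meet them.

\begin{lemm}\label{sandwich}
Let $\xi_1,\dots,\xi_n\in R^d$ be such that $V=\sum_i\xi_i\xi_i^\tau$ is invertible, and let $L$ be the supremum in (\ref{EL}) with $\xi_i$ in place of $\omega_i$. Put
\[
S=\sum_i\xi_i,\qquad Q=S^\tau V^{-1}S,\qquad \gamma_i=S^\tau V^{-1}\xi_i,\qquad m=\max_i|\gamma_i|.
\]
If $m\le1/2$, then $|-2\log L-Q|\le2mQ$.
\end{lemm}

{\bf Proof. } From the definitions,
\[
\sum_i\gamma_i\xi_i=S,\qquad \sum_i\gamma_i=\sum_i\gamma_i^2=Q.
\]
In particular $Q\le n/2$, and the weights $p_i=(1-\gamma_i)/(n-Q)$ are positive, sum to $1$ and satisfy $\sum_ip_i\xi_i=0$. Thus
\[
L\ge(1-Q/n)^{-n}\prod_i(1-\gamma_i)\ge e^Q\prod_i(1-\gamma_i).
\]
On the other hand, any feasible weights satisfy $\sum_ip_i\gamma_i=0$. The nonnegative numbers $np_i(1+\gamma_i)$ then have arithmetic mean $1$, so their product is at most $1$. Together,
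\begin{equation}
e^Q\prod_i(1-\gamma_i)\ \le\ L\ \le\ \prod_i(1+\gamma_i)^{-1}. \label{two}
\end{equation}
For $|x|\le1/2$ we have $|\log(1+x)-x+x^2/2|\le|x|^3$. So $\sum_i\log(1\pm\gamma_i)$ differs from $\pm Q-Q/2$ by at most $\sum_i|\gamma_i|^3\le mQ$. The logarithms of both ends of (\ref{two}) are therefore within $mQ$ of $-Q/2$. \eop

\medskip
{\bf Proof of Theorem \ref{main}. } Take $\xi_i=\Sigma_{k+2}^{-1/2}\omega_i$ and use the notation of Lemma \ref{sandwich}. An invertible linear map does not alter the constraints in (\ref{EL}), so $L=L_n(\theta)$. By A3, the operator norm of $\Sigma_{k+2}^{-1/2}$ is at most $(c_1n)^{-1/2}$, and Lemma \ref{lln} gives
\[
E\max_i\|\xi_i\|^2\to0,\qquad V\topr I_{k+2}.
\]
Hence Lemma \ref{clt} applies to $z_i=l^\tau\xi_i$ for every fixed unit vector $l$, and $S\tod N(0,I_{k+2})$ by the Cram\'er--Wold device. It follows that $V$ is invertible with probability tending to one, that $Q\tod\chi^2_{k+2}$, and that
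\[
m\le\|V^{-1}S\|\max_i\|\xi_i\|\topr0.
\]
By Lemma \ref{sandwich}, $\ell_n(\theta)=Q+o_p(1)\tod\chi^2_{k+2}$. \eop

\section*{References}

\nh Anselin, L., 1988, Spatial Econometrics: Methods and Models, Dordrecht: Kluwer.

\nh Duchi, J. C., Glynn, P. W. and Namkoong, H., 2021, Statistics of robust optimization: a generalized empirical likelihood approach, Mathematics of Operations Research, 46, 946--969.

\nh Efron, B. and Stein, C., 1981, The jackknife estimate of variance, Ann. Statist., 9, 586--596.

\nh Hjort, N. L., McKeague, I. W. and Van Keilegom, I., 2009, Extending the scope of empirical likelihood, Ann. Statist., 37, 1079--1111.

\nh Jiang, W., Wang, Y., Wu, Z. and Xu, X., 2025, Limit theorems for network data without metric structure, arXiv:2511.17928.

\nh Jin, F. and Lee, L. F., 2019, GEL estimation and tests of spatial autoregressive models, Journal of Econometrics, 208, 585--612.

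\nh Kelejian, H. H. and Prucha, I. R., 2001, On the asymptotic distribution of the Moran $I$ test statistic with applications, Journal of Econometrics, 104, 219--257.

\nh McLeish, D. L., 1974, Dependent central limit theorems and invariance principles, Ann. Probab., 2, 620--628.

\nh Mykland, P. A., 1995, Dual likelihood, Ann. Statist., 23, 396--421.

\nh Namkoong, H., 2026, Empirical likelihood for directionally differentiable functionals, arXiv:2603.27743.

\nh Owen, A. B., 1988, Empirical likelihood ratio confidence intervals for a single functional, Biometrika, 75, 237--249.

\nh Owen, A. B., 1990, Empirical likelihood ratio confidence regions, Ann. Statist., 18, 90--120.

\nh Owen, A. B., 1991, Empirical likelihood for linear models, Ann. Statist., 19, 1725--1747.

\nh Peng, H. and Schick, A., 2013, Empirical likelihood approach to goodness of fit testing, Bernoulli, 19, 954--981.

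\nh Qin, Y., 2018, Empirical likelihood for linear models with spatial errors, arXiv:1808.08793.

\nh Wu, W. B., 2005, Nonlinear system theory: another look at dependence, Proc. Natl. Acad. Sci. USA, 102, 14150--14154.

\end{document}
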